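\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator*{\argmin}{argmin}

\title{\textbf{Parallel Optimization without Coordination:\\ Near-Optimal Rates for Strongly Convex Problems\\ with Unknown Block Scaling}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the parallel minimization of the sum of a smooth, strongly convex function and a block-separable convex one. Jacobi-type methods attach a proximal weight to each block, and good weights are usually unknown. Suppose that some weights in a known range $[1/\Lambda,\Lambda]$ give condition number $\kappa$. We present a deterministic method, in which each processor uses only its own partial gradients and its own nonsmooth term, that reaches relative accuracy $\varepsilon$ in $O(\kappa\log^{3/2}(2\kappa\Lambda)\log(1/\varepsilon))$ rounds. The bound does not depend on the number of blocks. We also prove that in high dimension every first-order method that does not know the weights, even a centralized and randomized one, needs $\Omega(\kappa\log(1/\varepsilon))$ gradient evaluations. Thus the accelerated dependence $\sqrt\kappa$ is lost when the weights are unknown, and in the worst case coordination saves at most a polylogarithmic factor.
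\end{abstract}

\noindent\textbf{Keywords:} Parallel optimization, Jacobi method, diagonal preconditioning, oracle complexity.

\section{Introduction}

Regularized regression and many other large-scale problems have the form
\begin{equation}\label{eq:P}
\min_{x\in X}\ V(x)\triangleq F(x)+\sum_{i=1}^N g_i(x_i),
\end{equation}
with $F$ smooth and each $g_i$ convex. In the framework of Facchinei, Sagratella and Scutari \cite{FSS,FSS15}, processor $i$ minimizes a local model of $V$ plus a proximal term of weight $\tau_i$, and then moves part of the way towards the result. Those authors favor a preset diminishing step-size because it needs no central coordination. Their experiments in \cite{FSS} nevertheless adjust all the $\tau_i$ together by monitoring the global objective. This raises two questions. How fast can a method be, compared with one that is given the best weights? And how much of that speed can the processors achieve on their own?

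Let $F$ be strongly convex, with condition number $\kappa$ in the norm defined by the best weights. If these weights are known, the proximal gradient method needs $O(\kappa\log(1/\varepsilon))$ iterations and its accelerated version needs $O(\sqrt\kappa\log(1/\varepsilon))$ \cite{Nes13}. A line search tunes only a common multiple of the weights, so it is governed by the unscaled condition number, which can be arbitrarily larger.

Several methods learn one weight per coordinate. The bounds for AdaGrad \cite{DHS} and its accelerated versions \cite{ENV} involve a sum over the coordinates, and so grow polynomially with $N$. The closest works to ours treat scalar blocks with $g_i\equiv0$. Kunstner et al.\ \cite{KPSH} obtain the contraction factor $1-1/(\sqrt{2N}\kappa)$ with a centralized cutting-plane search over the weights. Gao et al.\ \cite{GCYU} reach the complexity $\kappa\log(1/\varepsilon)$ asymptotically, after an initial phase that depends on the conditioning in the original coordinates. For an explicitly given matrix, nearly optimal weights can be computed by semidefinite programming \cite{JLMSST}. For general $F$, we know of no earlier non-asymptotic bound that is nearly linear in $\kappa$ and free of polynomial factors in both $N$ and the range of the weights. We also know of no lower bound that excludes $\sqrt\kappa$.

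We answer both questions for smooth, strongly convex $F$ in high dimension, up to a polylogarithmic factor. Specifically: i) we give a Jacobi-type method whose complexity is nearly linear in $\kappa$ and independent of $N$; ii) it allows arbitrary blocks, separable constraints and nonsmooth terms; iii) its processors share a clock and three preset parameters, but no objective value, norm or acceptance test; and iv) we prove that no first-order method that is ignorant of the weights has a dimension-free bound sublinear in $\kappa$.

\section{Problem Definition}

In Problem \eqref{eq:P}, $X=X_1\times\dots\times X_N$ with $X_i\subseteq\R^{n_i}$. We write $|\cdot|$ for the Euclidean norm and, for weights $\tau_i>0$, we set
\[
\|x\|_\tau^2\triangleq\sum_i\tau_i|x_i|^2,\qquad
\|v\|_*^2\triangleq\sum_i|v_i|^2/\tau_i,\qquad
B(x,y)\triangleq F(x)-F(y)-\ip{\nabla F(y)}{x-y}.
\]
Our assumptions are the following.
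\begin{description}
\item[\rm(A1)] Every $X_i$ is a nonempty closed convex set on which $g_i$ is convex and continuous.
\item[\rm(A2)] $F$ is differentiable on the whole space, and there are weights $\tau$ and a number $\kappa\ge1$ such that
\[
\frac1{2\kappa}\|x-y\|_\tau^2\le B(x,y)\le\frac12\|x-y\|_\tau^2\qquad\text{for all }x,y.
\]
\item[\rm(A3)] These weights lie in $[1/\Lambda,\Lambda]$.
\end{description}
The weights are not given to the algorithm. Our upper bound holds for every admissible pair $(\tau,\kappa)$, and hence for the best one. For suitable $\kappa$ and $\Lambda$, the assumptions cover the following problems.

\noindent$\bullet$ Lasso, group Lasso and box-constrained least squares, when the design matrix has full column rank.

\noindent$\bullet$ The elastic net and sparse logistic regression with a ridge term, for any design matrix.

\smallskip
Let $x^*$ be the solution of \eqref{eq:P}. A point $x$ has \emph{relative accuracy} $\varepsilon$ if $V(x)-V(x^*)\le\varepsilon(V(x^0)-V(x^*))$, where $x^0\in X$ is the starting point. In one \emph{round}, every processor $i$ posts a block $y_i$ and then reads $\nabla_iF(y)$. Evaluating this gradient may require communication, as in any Jacobi method. We call a method \emph{coordination-free} if the decisions of processor $i$ depend only on $X_i$, $g_i$, $x_i^0$, its own past readings, and parameters fixed in advance.

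\section{Main Results}

Our method does not search for the weights. Each processor instead keeps a ball around its starting point and enlarges it when this is safe. A \emph{cycle} consists of $M$ \emph{stages} of $s+1$ rounds each. We describe the work of processor $i$, dropping the index $i$ from its local variables. Put
\[
c\triangleq x_i^0,\qquad K(r)\triangleq\{u\in X_i:|u-c|\le r\},\qquad
\gamma\triangleq\frac4M,\qquad \alpha_t\triangleq\frac{6t(s+1-t)}{s(s+1)(s+2)},
\]
so that $\sum_{t=1}^s\alpha_t=1$.

\smallskip
\noindent\textbf{Local subproblems:} The processor stores a radius $D$, a proximal center $z$, a sum $S$ of squared gradient differences, and a vector $p$ called the \emph{tilt}. Given a gradient estimate $v$, it can compute
\begin{equation}\label{eq:sub}
\widehat u_t(v)\in\argmin_{u\in K(D)}\ \alpha_t\big[\ip{v+p}{u}+g_i(u)\big]+\frac{\sqrt S}{2D}|u-z|^2,
\end{equation}
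with $\widehat u_t(v)=c$ if $D=0$.

\smallskip
\noindent\textbf{Enlarging the ball:} An oversized ball can destabilize the other processors. The radius is therefore doubled only when the \emph{average} of the points chosen during a stage is far from $c$. Strong convexity then bounds the radii by a quantity that appears with a favorable sign in the descent inequality. To get started, the radius is also kept above a tiny multiple of a local residual. If $\bar v_k$ is the average gradient of stage $k$, the local model and the residual $\sigma_k\ge0$ are
\[
\ell_k(u)\triangleq\ip{\bar v_k}{u}+g_i(u),\qquad
\tfrac12\sigma_k^2\triangleq\max_{u\in X_i}\big[\ell_k(c)-\ell_k(u)-\tfrac12|u-c|^2\big].
\]

\noindent\textbf{Tilting:} A ball may be too small even though the chosen points oscillate and their average stays near $c$. To detect this, the processor measures the outward slope of its model:
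\[
m_k(r)\triangleq\min_{K(r)}\ell_k,\qquad
\varphi_k\triangleq\frac{m_k(D/2)-m_k(D)}{D},\qquad
\chi_k\triangleq\big(\varphi_k-14\sqrt S\big)_+ .
\]
Here $D$ is the radius used in stage $k$, $S$ is taken at the end of that stage, and $\varphi_k=0$ if $D=0$. Each time the sum of the $\chi_k$ has more than doubled, one stage is tilted towards a minimizer $u_k$ of $\ell_k$ on $K(D)$.

\begin{center}
\begin{minipage}{0.96\textwidth}
\hrule\smallskip
\textbf{Algorithm 1: Coordination-Free Jacobi Cycle (processor $i$)}
\smallskip\hrule\smallskip
\textbf{Data:} $x_i^0\in X_i$, integers $s\ge1$ and $M\ge8$, and $\delta\in(0,1/2]$.

Set $z=c$, $p=0$, and $D=S=\Phi=\Psi=0$. Perform (S.1)--(S.4) for $k=1,\dots,M$, and then (S.5).
\begin{description}
\item[\rm\texttt{(S.1)}] Post $y_0=x_i^{k-1}$ and read the partial gradient $v_0$.
\item[\rm\texttt{(S.2)}] For $t=1,\dots,s$: compute $w_t=\widehat u_t(v_{t-1})$, post
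\[
y_t=(1-\gamma)x_i^{k-1}+\frac{2\gamma}{t(t+1)}\sum_{j=1}^t jw_j,
\]
and read $v_t$. Set $z\leftarrow\widehat u_t(v_t)$, and then $S\leftarrow S+\alpha_t^2|v_t-v_{t-1}|^2$.
\item[\rm\texttt{(S.3)}] Set $\bar w_k=\sum_t\alpha_tw_t$, \ $\bar v_k=\sum_t\alpha_tv_t$, \ and $x_i^k=x_i^{k-1}+\gamma(\bar w_k-x_i^{k-1})$.
\item[\rm\texttt{(S.4)}] Set $p\leftarrow0$. If $|\bar w_k-c|\ge D/4$ or $\delta\sigma_k\ge D$, \emph{reset}: $D\leftarrow2\max\{D,\delta\sigma_k\}$, $\Phi\leftarrow0$, $\Psi\leftarrow0$.

Otherwise set $\Phi\leftarrow\Phi+\chi_k$, and if now $\Phi>2\Psi$, set $\Psi\leftarrow\Phi$ and $p\leftarrow-\dfrac{\Psi}{4}\,\dfrac{u_k-c}{|u_k-c|}$.
\item[\rm\texttt{(S.5)}] Return $x_i^+=\frac1M\sum_{k=1}^Mx_i^k$.
\end{description}
\hrule
\end{minipage}
\end{center}

After every stage $\Phi\le2\Psi$. A tilt is thus created only if $\chi_k>0$, in which case $|u_k-c|>D/2$ and the tilt is well defined.

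\begin{theorem}\label{th:upper}
There is an absolute constant $C_0$ such that, under (A1)--(A3), if
\[
\delta\le\frac1{C_0\kappa\Lambda},\qquad s\ge C_0\sqrt\kappa,\qquad M\ge C_0\sqrt\kappa\,\log_2^{3/2}(1/\delta),
\]
then Algorithm 1 returns $x^+\in X$ with $V(x^+)-V(x^*)\le\frac12(V(x^0)-V(x^*))$. With parameters of these orders, repeated cycles reach relative accuracy $\varepsilon\le1/2$ in
\[
O\big(\kappa\log^{3/2}(2\kappa\Lambda)\log(1/\varepsilon)\big)
\]
coordination-free rounds, whatever the number and the sizes of the blocks.
\end{theorem}

For the converse we allow any algorithm that obtains $F(x)$ and $\nabla F(x)$ at points of its choice. It may know $\kappa$ and perform unlimited centralized computation.

\begin{theorem}\label{th:lower}
There are absolute constants $c_0,\varepsilon_0>0$ such that the following holds for all $\kappa\ge1600$ and $\varepsilon\in(0,\varepsilon_0]$. Consider the instances with scalar blocks, $X=\R^N$, $g_i\equiv0$ and $x^0=0$ that satisfy (A2) with weights in $[1,\kappa]$, and the algorithms that make at most $c_0\kappa\ln(1/\varepsilon)$ queries.
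\begin{description}
\item[\rm(a)] For some $N$ polynomial in $\kappa/\varepsilon$, every deterministic algorithm fails to reach relative accuracy $\varepsilon$ on some quadratic instance.
\item[\rm(b)] For some $N$ depending only on $\kappa$ and $\varepsilon$, every randomized algorithm fails with probability at least $9/10$ on some instance, not necessarily quadratic.
\end{description}
\end{theorem}

Both theorems are proved in the appendices. The dimension in (b) is exponential in a polynomial of $\kappa/\varepsilon$. This suffices to match Theorem \ref{th:upper}, whose bound does not involve $N$.

\smallskip
\noindent\textbf{On Algorithm 1.} Step (S.2) uses optimistic mirror descent with an adaptive step \cite{RS}. Evaluating gradients at running averages to accelerate such a method is due to \cite{Cut,JRGS}, and two nested levels of averaging appear in gradient sliding \cite{LO}. Letting a step scale grow with past gains or past displacement is familiar from \cite{OP,IHC}. What we add is the radius and tilt rule (S.4), and an analysis that uses strong convexity to control all the radii at once in the unknown norm.

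\smallskip
\noindent\textbf{On the choice of the parameters.} The conditions of Theorem \ref{th:upper} are one-sided, so $\kappa$ need not be known. Given a budget of $K$ rounds, run $n=\lceil\log_2(1/\varepsilon)\rceil$ cycles with
\[
\delta=\frac1{K\Lambda},\qquad J=\log_2(K\Lambda),\qquad
s=\Big\lfloor\sqrt{K/(4nJ^{3/2})}\Big\rfloor,\qquad M=s\lceil J^{3/2}\rceil .
\]
This uses at most $K$ rounds. It reaches relative accuracy $\varepsilon$ whenever $K\ge C_1\kappa nJ^{3/2}$, for an absolute constant $C_1$. The only problem information required is then $\Lambda$, which can be grossly overestimated because only its logarithm matters.

\smallskip
\noindent\textbf{On the lower bound.} We start from Nesterov's chain \cite{Nes04}, which has about $\sqrt\kappa\ln(1/\varepsilon)$ links. In every link we mix coordinates of small weight with about $\sqrt\kappa$ hidden groups of coordinates of large weight. A query exposes at most one group, and the next link stays invisible until all the groups are exposed. The two counts therefore multiply. Hidden partitions that are revealed one layer at a time are used in \cite{BS}, and the smoothing in part (b) follows the idea of \cite{Von}.

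\smallskip
\noindent\textbf{Example: Lasso.} Let $F(x)=|Ax-b|^2$ with $A$ of full column rank, and let $g_i$ be a nonnegative multiple of $|x_i|$. All the local problems are one-dimensional and have closed-form solutions, so a round costs one product with $A$, one with $A^T$, and $O(N)$ further operations. Up to logarithms, the number of rounds is at most the smallest condition number of $A^TA$ under a rescaling of the columns of $A$.

\section{Conclusions}

For smooth, strongly convex problems with unknown block weights, the dimension-free complexity is $\kappa\log(1/\varepsilon)$ up to a factor polylogarithmic in $\kappa$ and in the range of the weights. It is attained without coordination. We do not know whether the logarithmic factor is necessary, or whether the randomized lower bound holds in polynomial dimension. Our results do not cover the merely convex and nonconvex cases of \cite{FSS}. We have not optimized the constants or tested the method numerically.

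\section{Appendix: Proof of Theorem \ref{th:upper}}

We write $C$ for absolute constants that do not depend on $C_0$, and we set $J\triangleq\log_2(1/\delta)\ge1$ and $\Delta_k\triangleq V(x^k)-V(x^*)$. We use the standard consequence of (A2) \cite[Thm.~2.1.5]{Nes04}
\begin{equation}\label{eq:coco}
B(x,y)\ge\tfrac12\|\nabla F(x)-\nabla F(y)\|_*^2 .
\end{equation}
Inside a sum over $k$, the symbols $v_t,w_t,y_t$ refer to stage $k$. For each block define
\begin{align*}
P_k&\triangleq\sum_t\alpha_t[\ip{v_t}{w_t}+g_i(w_t)],\qquad \rho_k\triangleq P_k-\ell_k(x_i^*),\qquad
R\triangleq|x_i^*-c|,\qquad Y^2\triangleq\sum_k|x_i^k-x_i^{k-1}|^2,\\
\Gamma^2&\triangleq\sum_k\Big[|\nabla_iF(x^k)-\nabla_iF(x^{k-1})|^2+\sum_t\big(\alpha_t|v_t-v_0|^2+s^2\alpha_t^2|v_t-v_{t-1}|^2\big)\Big].
\end{align*}
We add the index $i$ to these quantities when summing over blocks.

\subsection{Intermediate results}

\begin{lemma}\label{lem:descent}
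There is a number $\cB\ge0$ such that
\[
\gamma\sum_{k=1}^M\Delta_k+\cB\le\Delta_0+\gamma\sum_{i,k}\rho_{k,i},\qquad
\sum_i\Gamma_i^2/\tau_i\le C\cB,\qquad \sum_i\tau_iY_i^2\le C\kappa\cB .
\]
\end{lemma}

\begin{proof}
Fix a stage, and in this proof let $y_t,w_t,v_t$ denote the full vectors. Put $A_t=t(t+1)/2$ and $\bar F=(1-\gamma)F(y_0)+\gamma F(x^*)$. By (S.2), $A_ty_t-A_{t-1}y_{t-1}=t[(1-\gamma)y_0+\gamma w_t]$. Expanding $F(y_{t-1})$, $F(y_0)$ and $F(x^*)$ around $y_t$ gives
\begin{multline*}
A_tF(y_t)-A_{t-1}F(y_{t-1})-t\bar F\\
=t\gamma\ip{v_t}{w_t-x^*}-A_{t-1}B(y_{t-1},y_t)-t(1-\gamma)B(y_0,y_t)-t\gamma B(x^*,y_t).
\end{multline*}
Since $\gamma\le1/2$, the three subtracted terms add up to at least $\frac t4[B(y_0,y_t)+tB(y_{t-1},y_t)]$. This also holds for $t=1$, where $y_{t-1}=y_0$.

Sum the identity over $t\le t'$, then over $t'=1,\dots,s$, and divide by $Z=\sum_tA_t=s(s+1)(s+2)/6$. With $\beta_t=A_t/Z$ we have $x^k=\sum_t\beta_ty_t$, so $\sum_t\beta_tF(y_t)=F(x^k)+\sum_t\beta_tB(y_t,x^k)$. We obtain
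\[
F(x^k)-\bar F\le\gamma\sum_t\alpha_t\ip{v_t}{w_t-x^*}-\cB_k,\qquad
\cB_k\triangleq\sum_t\Big[\beta_tB(y_t,x^k)+\frac{\alpha_t}4\big(B(y_0,y_t)+tB(y_{t-1},y_t)\big)\Big].
\]
By (S.3) and the convexity of the $g_i$, it follows that $\Delta_k\le(1-\gamma)\Delta_{k-1}+\gamma\sum_i\rho_{k,i}-\cB_k$. Summing over $k$ proves the first claim, with $\cB=\sum_k\cB_k$.

Since $s^2\alpha_t\le6t$, \eqref{eq:coco} bounds the contribution of the inner sums in $\Gamma_i^2$ by $C\cB$. Next, $\min\{\alpha_t,\beta_t\}\ge t\alpha_t/(2s)$, and the latter numbers add up to at least $1/4$. Hence some $t$ satisfies $B(y_0,y_t)+B(y_t,x^k)\le16\cB_k$. The triangle inequality through this $y_t$, together with \eqref{eq:coco} and (A2), gives
\[
\|\nabla F(x^k)-\nabla F(x^{k-1})\|_*^2\le64\cB_k,\qquad\|x^k-x^{k-1}\|_\tau^2\le64\kappa\cB_k.\qedhere
\]
\end{proof}

The rest of this subsection concerns one block. Let $D_k$ and $p_k$ be the radius and the tilt used in stage $k$, and let $q_k$ be the value of $7\sqrt S$ at its end. Then $q_k$ is nondecreasing and $q_k\le7\Gamma/s$. The resets divide the stages into intervals, which we call \emph{runs}. The radius is constant on a run, and a positive radius at least doubles from one run to the next.

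We set $D_0=0$ and $\bar v_0=\nabla_iF(x^0)$, which defines $\ell_0$, $m_0$ and $\sigma_0$. Passing through the gradients read in (S.1), we find
\begin{equation}\label{eq:var}
\sum_{k=1}^M|\bar v_k-\bar v_{k-1}|^2\le6\Gamma^2,\qquad
\sum_t\alpha_t|v_t-\bar v_{k-1}|\le3\Gamma\quad\text{in every stage }k.
\end{equation}

\begin{lemma}\label{lem:regret}
If the stages $k_1\le k_2$ belong to a run of radius $D$, then for every $u\in K(D)$,
\[
\sum_{k=k_1}^{k_2}\big[P_k-\ell_k(u)+\ip{p_k}{\bar w_k-u}\big]\le Dq_{k_2}.
\]
\end{lemma}

\begin{proof}
The case $D=0$ is trivial. Consider one step, which changes $(z,S)$ to $(z',S')$, and put $\lambda=\sqrt S/D$ and $d=\alpha_t|v_t-v_{t-1}|$. Add the optimality inequality of \eqref{eq:sub} for $z'$, tested at $u$, to the one for $w_t$, tested at $z'$. This gives
\[
\alpha_t\big[\ip{v_t+p}{w_t-u}+g_i(w_t)-g_i(u)\big]
\le\frac\lambda2\big(|u-z|^2-|u-z'|^2\big)+d|w_t-z'|-\frac\lambda2|w_t-z'|^2 .
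\]
The last two terms add up to at most $2Dd$, and to at most $Dd^2/(2\sqrt S)$ if $S>0$. Use the first bound when $d^2\ge S$ and the second otherwise. As $S'=S+d^2$, either one is at most $5D(\sqrt{S'}-\sqrt S)$. Since $\lambda$ is nondecreasing on the run, the remaining terms add up over all steps to at most $2D^2$ times its last value. The total is at most $7D$ times the final value of $\sqrt S$.
\end{proof}

\begin{lemma}\label{lem:tilt}
On every run: (i) $2\sum_k|p_k|\le\sum_k\chi_k$; and (ii) the sum of $\chi_k$ over all its stages except the last two is at most $416\Gamma$.
\end{lemma}

\begin{proof}
Successive nonzero values of $\Psi$ more than double, none exceeds $\sum_k\chi_k$, and each produces at most one tilt, of norm $\Psi/4$. This proves (i).

Suppose that a tilt of norm $\Psi/4$ is created at the end of stage $k$, and that stage $k+1$ is not the last of the run. Then $|u_k-c|>D/2$ and $|\bar w_{k+1}-c|<D/4$, so $\ip{p_{k+1}}{\bar w_{k+1}-u_k}\ge\Psi D/16$. Since $u_k$ minimizes $\ell_k$ on $K(D)$, \eqref{eq:var} applied in stage $k+1$ gives
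\[
P_{k+1}-\ell_{k+1}(u_k)=\sum_t\alpha_t\big[\ell_k(w_t)-\ell_k(u_k)+\ip{v_t-\bar v_k}{w_t-u_k}\big]\ge-6D\Gamma .
\]
Lemma \ref{lem:regret} for this single stage yields $\Psi\le16(6\Gamma+q_{k+1})\le208\Gamma$. Thus $\Phi\le2\Psi\le416\Gamma$ after every stage other than the last two, which is (ii).
\end{proof}

Define $h_k\triangleq\big(m_k(D_k/2)-\ell_k(x_i^*)\big)_+$ for $k\ge0$.

\begin{proposition}\label{prop:block}
For every block,
\[
\sum_{k=1}^M\rho_k\le C\Big[Jh_0+J^{3/2}R\Gamma+\frac Ms(R+Y)\Gamma+\delta M(R^2+\Gamma^2+\sigma_0^2)\Big].
\]
\end{proposition}

\begin{proof}
Lemma \ref{lem:regret}, applied to stage $k$ alone with $u=u_k$, gives
\begin{equation}\label{eq:one}
\rho_k\le D_k\big(q_k+2|p_k|-\varphi_k\big)+h_k .
\end{equation}

\emph{Step 1: Runs with $D\ge2R$.} Here $x_i^*\in K(D/2)$, so $h_k=0$. Use \eqref{eq:one} on the stages with $\chi_k>0$, for which $\varphi_k=\chi_k+2q_k$. On each maximal interval of the other stages, use Lemma \ref{lem:regret} with $u=x_i^*$. Apart from its tilt terms, such an interval costs at most $Dq_k$ if it is followed in the run by stage $k$, and at most $Dq_M$ if it ends the run. The run therefore contributes at most
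\[
Dq_M+D\sum_k(2|p_k|-\chi_k)\le Dq_M,
\]
by Lemma \ref{lem:tilt}(i). As the radii double, all these runs together contribute at most $14D_M\Gamma/s$.

By (S.4), $D_M\le8\max_k|\bar w_k-c|+2\delta\max_k\sigma_k$. By (S.3),
\[
|\bar w_k-c|\le|x_i^k-x_i^{k-1}|/\gamma+|x_i^{k-1}-c|\le2MY.
\]
As a function of $\bar v_k$, the quantity $\frac12\sigma_k^2$ has gradient $c-u$, where $u$ is the maximizer in its definition. Strong concavity gives $|u-c|\le\sigma_k$, so $\sigma_k$ is $1$-Lipschitz in $\bar v_k$. By \eqref{eq:var}, $\sigma_k\le\sigma_0+\sqrt{6M}\,\Gamma$. The contribution of these runs is thus at most $C[(M/s)Y\Gamma+\delta M(\Gamma^2+\sigma_0^2)]$.

\emph{Step 2: Runs with $D<2R$.} Their stages form an initial interval $I$. By \eqref{eq:one}, Lemma \ref{lem:tilt}(i) and $\chi_k\le\varphi_k$,
\[
\sum_{k\in I}\rho_k\le14\frac MsR\Gamma+\sum_{k\in I}h_k .
\]
For $k\in I$ we have three bounds on $h_k$:
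\begin{align}
h_k&\le\delta R^2&&\text{if }\sigma_k\le\delta R,\label{eq:h1}\\
h_k&\le2R\varphi_k\le2R(\chi_k+2q_k)&&\text{if }D_k>0,\label{eq:h2}\\
h_k&\le h_{k-1}+2R|\bar v_k-\bar v_{k-1}|.\label{eq:h3}
\end{align}
For \eqref{eq:h1}, test the definition of $\sigma_k$ at $c+\delta(x_i^*-c)$ to get $\ell_k(c)-\ell_k(x_i^*)\le\delta R^2$. For \eqref{eq:h2}, note that $\ell_k(x_i^*)\ge m_k(R)$ and that $m_k$ is convex and nonincreasing. Hence $h_k\le D_k\varphi_k$ if $R\le D_k$, and $h_k\le2\varphi_k(R-D_k/2)$ otherwise. For \eqref{eq:h3}, evaluate $\ell_k$ at a minimizer of $\ell_{k-1}$ on $K(D_{k-1}/2)$. This point lies in $K(D_k/2)$ and within distance $2R$ of $x_i^*$.

Let $k_0$ be the first stage of $I$ with $\sigma_k>\delta R$. If there is none, \eqref{eq:h1} finishes the proof. The stages before $k_0$ contribute at most $\delta MR^2$. After $k_0$ the radius exceeds $\delta^2R$, so the later stages of $I$ belong to at most $4J$ runs.

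Call $k_0$ and the last two stages of each of these runs \emph{exceptional}. By \eqref{eq:h2} and Lemma \ref{lem:tilt}(ii), each other stage after $k_0$ has $h_k\le CR\Gamma$, and together they contribute at most $CR\Gamma(J+M/s)$.

There are at most $9J$ exceptional stages. From any of them, iterate \eqref{eq:h3} backwards until reaching a non-exceptional stage or $k=0$. This takes at most $9J$ steps, so the Cauchy--Schwarz inequality and \eqref{eq:var} give
\[
h_k\le h_0+\delta R^2+C\sqrt J\,R\Gamma .
\]
Summing over the at most $\min\{9J,M\}$ exceptional stages completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}

By the optimality of $x^*$, the numbers $d_i=\ip{\nabla_iF(x^*)}{x_i^0-x_i^*}+g_i(x_i^0)-g_i(x_i^*)$ are nonnegative. Moreover $\Delta_0=B(x^0,x^*)+\sum_id_i$. Hence
\[
\sum_i\tau_iR_i^2\le2\kappa\Delta_0,\qquad
\sum_ih_{0,i}\le\sum_id_i+\|\nabla F(x^0)-\nabla F(x^*)\|_*\|x^0-x^*\|_\tau\le3\sqrt\kappa\,\Delta_0 .
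\]
Now move each block from $x_i^0$ a fraction $1/\Lambda$ of the way to the maximizer that defines $\sigma_{0,i}$. By (A2), (A3) and convexity, $V$ decreases by at least $\sum_i\sigma_{0,i}^2/(2\Lambda)$. Thus $\sum_i\sigma_{0,i}^2\le2\Lambda\Delta_0$.

Sum Proposition \ref{prop:block} over the blocks and multiply by $\gamma=4/M$. These estimates, Lemma \ref{lem:descent}, (A3) and the Cauchy--Schwarz inequality give
\[
\gamma\sum_{i,k}\rho_{k,i}\le C\Big[\frac{J\sqrt\kappa}M\Delta_0+\Big(\frac{J^{3/2}}M+\frac1s\Big)\sqrt{\kappa\Delta_0\cB}+\frac{\sqrt\kappa}s\cB+\delta\Lambda(\kappa\Delta_0+\cB)\Big].
\]
For $C_0$ large enough, the right-hand side is at most $\Delta_0+\cB$. Lemma \ref{lem:descent} then gives $\frac4M\sum_k\Delta_k\le2\Delta_0$, and convexity gives $V(x^+)-V(x^*)\le\Delta_0/2$. A cycle takes $M(s+1)$ rounds, which yields the stated complexity.\hfill$\square$

\section{Appendix: Proof of Theorem \ref{th:lower}}

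The notation of this appendix is independent of the previous one. Put
\[
m=\lfloor\sqrt{\kappa/400}\rfloor\ge2,\qquad\mu=m^{-2},\qquad T_0=\lceil m\ln(1/\varepsilon)/12\rceil,\qquad T=T_0+m .
\]
It suffices to defeat algorithms that make $K=T_0(m+1)-1$ queries, because $K\ge c_0\kappa\ln(1/\varepsilon)$.

Divide $N=2mnT$ coordinates into $T$ fixed \emph{links} of equal size, where $n$ is chosen later. Give every coordinate an independent random sign. Independently, split each link uniformly at random into $2m$ ordered groups of size $n$. The first $m$ groups of each link are called \emph{stiff}, and $x_{\rm st}$ denotes the restriction of $x$ to all stiff coordinates.

Let $e_{l,j}$ be the signed indicator of group $j$ of link $l$, normalized to unit length. Define
\[
w_{l,0}=\frac1{\sqrt{2m}}\sum_{j=1}^{2m}e_{l,j},\qquad
w_{l,j}=\sqrt{\frac{2m-j}{2m-j+1}}\Big(e_{l,j}-\frac1{2m-j}\sum_{j'>j}e_{l,j'}\Big)\quad(1\le j\le m).
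\]
These vectors are orthonormal. The vectors $w_{l,0},\dots,w_{l,j}$ span the same space as $e_{l,1},\dots,e_{l,j}$ and $\sum_{j'>j}e_{l,j'}$. Number the pairs $(l,j)$, $0\le j\le m$, lexicographically by $\nu=1,\dots,\bar\nu$, where $\bar\nu=T(m+1)$. We use the linear forms
\[
\xi_\nu=\ip{w_\nu}x,\qquad y_{l,j}=\ip{e_{l,j}}x,\qquad y_{l,0}=0,\qquad A_l=m^{-1/2}\sum_{j>m}y_{l,j}.
\]
Given its predecessors, $w_{l,0}$ is a normalized random sign vector. For $j\ge1$, after the signs are removed, $w_{l,j}$ is an exchangeable unit vector with zero sum on at least $2n$ coordinates. In both cases its conditional second moment is at most $I/n$. Hence, if $x\ne0$ is a function of $w_1,\dots,w_t$,
\begin{equation}\label{eq:hide}
\Pr\big[\,|\xi_\nu(x)|\ge\eta|x|\,\big]\le\frac1{n\eta^2}\qquad\text{for all }\nu>t,\ \eta>0 .
\end{equation}

Define $L_{1,0}=0$ and
\[
L_{l,j}=m(y_{l,j}-y_{l,j-1})\quad(1\le j\le m),\qquad
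L_{l,0}=A_{l-1}-\sqrt m\,y_{l-1,m}-\sqrt2\,\xi_{l,0}\quad(l\ge2).
\]
Each $L_\nu$ is a linear combination of $\xi_{\nu-1}$ and $\xi_\nu$. Indeed, $e_{l,1}$ lies in the span of $w_{l,0},w_{l,1}$. For $j\ge2$, the vector $e_{l,j}-e_{l,j-1}$ lies in the span of $w_{l,0},\dots,w_{l,j}$ and is orthogonal to $w_{l,0},\dots,w_{l,j-2}$. Finally, $A_l-\sqrt m\,y_{l,m}$ is a multiple of $\xi_{l,m}$.

Set $\theta_{l,0}=0$, $\theta_{l,j}=m$ for $j\ge1$, and $\theta_{\bar\nu+1}=L_{\bar\nu+1}=\xi_{\bar\nu+1}=0$. For $1\le\nu\le\bar\nu+1$ let
\[
2Q_\nu(x)=(1+\mu)|x|^2-\sum_{\nu'<\nu}\xi_{\nu'}^2+\sum_{\nu'\le\nu}L_{\nu'}^2+\theta_\nu\xi_\nu^2,\qquad H_\nu=\nabla^2Q_\nu .
\]
Then $Q_\nu$ depends only on $w_1,\dots,w_\nu$, and $Q_{\nu+1}-Q_\nu$ is a quadratic form in $(\xi_\nu,\xi_{\nu+1})$. Our instances are small perturbations of
\[
f\triangleq Q_{\bar\nu+1}-\sqrt2\,\xi_1 .
\]

\subsection{Intermediate results}

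\begin{lemma}\label{lem:cond}
Let $\bar\tau_i=m^2$ on the stiff coordinates and $\bar\tau_i=1$ on the others. For all $\nu$ and $x$,
\[
\frac{\|x\|_{\bar\tau}^2}{8m^2}\le\mu|x|^2+\frac18|x_{\rm st}|^2\le2Q_\nu(x)\le22\|x\|_{\bar\tau}^2 .
\]
\end{lemma}

\begin{proof}
The first inequality is immediate. For the last one, let $\bar y_{l,j}$ be the mean of the $y_{l,j'}$ with $j'>j$. Then $m\bar y_{l,j}^2\le|x|^2$ and $\xi_{l,j}^2\le(y_{l,j}-\bar y_{l,j})^2\le2\xi_{l,j}^2$ for $1\le j\le m$. The upper bound follows from
\[
\sum_{l,\,j\ge1}L_{l,j}^2\le4m^2|x_{\rm st}|^2,\qquad
\sum_lL_{l,0}^2\le9|x|^2+3m|x_{\rm st}|^2,\qquad
\theta_\nu\xi_\nu^2\le2m|x_{\rm st}|^2+2|x|^2 .
\]

For the middle inequality, set aside $\mu|x|^2$ and drop the terms $L_{l,0}^2$. What remains separates over the links, so assume that $x$ is supported on one link $l$. If $\nu\le(l,0)$, the remainder is $|x|^2$ and we are done.

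Otherwise let $j$ be given by $\nu=(l,j)$, or let $j=m$ if $\nu$ lies beyond the link. Write $x=x'+x''$, where $x'$ is the projection on the span of $w_{l,0},\dots,w_{l,j}$, and put $U=\sum_{j'=1}^jL_{l,j'}^2$. The remainder is at least $|x''|^2+U$, and it is at least $|x''|^2+U+m\xi_{l,j}^2$ if $j<m$.

The coefficient of $x'$ on $e_{l,j'}$ is $y_{l,j'}$ for $j'\le j$ and $\bar y_{l,j}$ for $j'>j$. By the Cauchy--Schwarz inequality, $my_{l,j'}^2\le U$ for $j'\le j$. Thus $|x'_{\rm st}|^2\le U$ if $j=m$, and $|x'_{\rm st}|^2\le2U+4m\xi_{l,j}^2$ if $j<m$. In both cases $|x_{\rm st}|^2\le2|x'_{\rm st}|^2+2|x''|^2$ is at most $8$ times the remainder.
\end{proof}

Let $x^\circ$ minimize $f$, and let $\Pi$ be the projector on the span of the $w_\nu$ with $\nu>K+1$. These are the vectors of the last $m$ links.

\begin{lemma}\label{lem:tail}
We have $f(0)-f(x^\circ)=O(m)$ and $\mu|\Pi x^\circ|^2\ge e^{-9}m\sqrt\varepsilon/4$.
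\end{lemma}

\begin{proof}
The point $x^\circ$ lies in the span of the $w_\nu$. On this span, $y_l=(y_{l,1},\dots,y_{l,m})$ and $A_l$ are orthonormal coordinates. Put $a=m^{-1/2}(1,\dots,1)$ and $b=(0,\dots,0,\sqrt m)$. Then
\[
f=\frac12\sum_l\big(y_l^TWy_l+\mu A_l^2\big)+\frac12\sum_{l\ge2}\lambda_l^2-A_1-a^Ty_1,\qquad
\lambda_l\triangleq A_{l-1}-b^Ty_{l-1}-A_l-a^Ty_l,
\]
where $y_l^TWy_l=\sum_{j\ge1}L_{l,j}^2+\mu|y_l|^2\ge m\max_jy_{l,j}^2$. In particular, $a^TW^{-1}a$, $b^TW^{-1}b$ and $|a^TW^{-1}b|$ are at most $1$.

With $\lambda_1=1$ and $\lambda_{T+1}=0$, the optimality conditions read $\mu A_l=\lambda_l-\lambda_{l+1}$ and $Wy_l=\lambda_la+\lambda_{l+1}b$. Substituting them into the definition of $\lambda_l$ gives, for $2\le l\le T$,
\[
\lambda_{l-1}-2\lambda_l+\lambda_{l+1}=\frac{1+(a+b)^TW^{-1}(a+b)}{m^2-a^TW^{-1}b}\,\lambda_l .
\]
The fraction lies between $1/(m^2+1)$ and $5/(m^2-1)$, so it equals $2\cosh\omega-2$ for some $\omega\in[1/(2m),3/m]$. Therefore
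\[
\lambda_l=\frac{\sinh((T+1-l)\omega)}{\sinh(T\omega)},\qquad
A_l=\frac{2m^2\sinh(\omega/2)\cosh((T+\frac12-l)\omega)}{\sinh(T\omega)}\ge\frac m2e^{-3l/m}.
\]
Since $T\omega\ge1/2$, we have $A_1=O(m)$ and $f(0)-f(x^\circ)=\frac12(A_1+a^Ty_1)\le\frac12(A_1+2)$. Moreover $\mu|\Pi x^\circ|^2\ge\mu\sum_{l>T_0}A_l^2\ge\frac m4e^{-6T/m}$, which proves the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

Below, $O_*(\cdot)$ hides factors polynomial in $m$ and $T$ and independent of $n$. For small $\zeta>0$ we construct functions $F$ with two properties. First, $|F(x)-f(x)|\le O_*(\zeta)|x|^2$. Second, $\nabla F$ is Lipschitz, and almost everywhere $\nabla^2F$ is within $O_*(\zeta)$ of a convex combination of the $H_\nu$.

Once the latter error is below $\mu/16$, Lemma \ref{lem:cond} shows that (A2) holds with $\tau=23\bar\tau$, because $368m^2\le\kappa$. These weights lie in $[1,\kappa]$. The lemma also shows that $F$ is $(\mu/2)$-strongly convex in the Euclidean norm.

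We claim that an output $x$ fails to have relative accuracy $\varepsilon$ if
\begin{equation}\label{eq:fail}
|\Pi x|\le O_*(\zeta)|x| .
\end{equation}
As $\zeta\to0$, the minimizer $x^*$ of $F$ tends to $x^\circ$ and $F(x^*)$ tends to $f(x^\circ)$. Also, \eqref{eq:fail} gives $|x-x^*|\ge|\Pi x^*|-O_*(\zeta)(|x^*|+|x-x^*|)$. For small $\zeta$ and $\varepsilon_0$, Lemma \ref{lem:tail} then yields
\[
F(x)-F(x^*)\ge\frac\mu4|x-x^*|^2\ge\frac\mu{16}|\Pi x^\circ|^2>\varepsilon\,(F(0)-F(x^*)).
\]
Since $|x^\circ|^2=O(m^3)$, it is enough for $\zeta$ to be inverse polynomial in $\kappa/\varepsilon$.

\smallskip
\emph{(a)} We take $F=\frac12x^THx-\sqrt2\,\xi_1$ and reveal $w_1$ in advance. By orthogonalization, we may assume that the algorithm submits orthonormal vectors $q_1,\dots,q_K$ and receives $r_t=Hq_t$. Let $\Pi_t$ be the projector on the orthogonal complement of $q_1,\dots,q_{t-1}$. We answer with
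\[
r_t=\sum_{t'<t}\ip{r_{t'}}{q_t}q_{t'}+\Pi_tH_{t+1}q_t .
\]
By induction, $q_t$ depends only on $w_1,\dots,w_t$, and the output only on $w_1,\dots,w_{K+1}$. Take $n>10\bar\nu^2/\zeta^2$. By \eqref{eq:hide} and a union bound, there is a realization in which $|\xi_\nu(q_t)|<\zeta$ for all $\nu>t$ and the output satisfies \eqref{eq:fail}.

In this realization, put $d_t=r_t-H_{\bar\nu+1}q_t$. The form $Q_{\bar\nu+1}-Q_{t+1}$ involves only the $\xi_\nu$ with $\nu>t$, so $|\Pi_td_t|=O_*(\zeta)$. For $t'<t$ the construction gives $\ip{d_t}{q_{t'}}=\ip{d_{t'}}{q_t}$, which is therefore also $O_*(\zeta)$. Hence there is a symmetric matrix $E$ of norm $O_*(\zeta)$ with $Eq_t=d_t$ for all $t$: take its diagonal block on the complement of the queries to be zero. The matrix $H=H_{\bar\nu+1}+E$ agrees with all the answers, and $F$ has both required properties.

\smallskip
\emph{(b)} Choose $\eta\in(0,\zeta)$ and a smooth nondecreasing function $\psi:[0,\infty)\to[0,1]$ such that
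\[
\psi=0\text{ on }[0,\eta^2],\qquad\psi=1\text{ on }[\zeta,\infty),\qquad|u\psi'(u)|+|u^2\psi''(u)|\le\zeta .
\]
A step function of $\ln u$, smoothed over an interval of length $O(1/\zeta)$, has these properties. Set $F(0)=0$ and, for $x\ne0$,
\[
u_\nu(x)=\sum_{\nu'\ge\nu}\Big(\frac{|\xi_{\nu'}|}{|x|}-\eta\Big)_+^2,\qquad
F=Q_1-\sqrt2\,\xi_1+\sum_{\nu=1}^{\bar\nu}\psi(u_\nu)\,(Q_{\nu+1}-Q_\nu).
\]
If $\psi(u_\nu)<1$, then $\xi_\nu^2$ and $\xi_{\nu+1}^2$ are at most $4\zeta|x|^2$. This gives the first property.

Since $u_\nu$ is nonincreasing in $\nu$, the terms of $\nabla^2F$ without derivatives of $\psi$ form a convex combination of the $H_\nu$. The other terms occur only where $u_\nu>\eta^2$. There $|\xi_{\nu'}|\le2\sqrt{u_\nu}\,|x|$ for all $\nu'\ge\nu$, so
\begin{align*}
|Q_{\nu+1}-Q_\nu|&=O_*(u_\nu|x|^2),&|\nabla(Q_{\nu+1}-Q_\nu)|&=O_*(\sqrt{u_\nu}\,|x|),\\
|\nabla u_\nu|&=O_*(\sqrt{u_\nu}/|x|),&\|\nabla^2u_\nu\|&=O_*(1/|x|^2).
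\end{align*}
By the product rule and the bounds on $\psi'$ and $\psi''$, these terms are $O_*(\zeta)$. The gradient of $F$ is locally Lipschitz away from the origin, and $F+\sqrt2\,\xi_1$ is homogeneous of degree two. The second property follows.

Suppose that $|\xi_\nu(x)|<\eta|x|$ for all $\nu>t$. Near $x$, the function $F$ then coincides with the function $F_t$ obtained by restricting the sums that define $u_\nu$ and $F$ to indices at most $t$. This function depends only on $w_1,\dots,w_{t+1}$. At $x=0$, the values and gradients of $F$ and $F_t$ agree as well.

Fix the random bits of the algorithm and answer its $t$-th query using $F_t$. Then the $t$-th query depends only on $w_1,\dots,w_t$, and the output only on $w_1,\dots,w_{K+1}$. Take $n\ge10\bar\nu^2/\eta^2$. By \eqref{eq:hide}, with probability at least $9/10$ all the answers are those of $F$ and the output satisfies \eqref{eq:fail}. The function $F$ does not depend on the random bits. Averaging over them gives one instance on which the algorithm fails with probability at least $9/10$.\hfill$\square$

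\end{document}
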